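\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}

\title{Order-Optimal Packet Lengths for LQG Control\\ with Coupled Sensors over Lossy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how long the packets of several sensors must be for a networked controller to perform almost as well as if every packet carried the complete measurement history. We consider average-cost LQG control of a continuous-time plant. The sensors do not know the control inputs and transmit in slots of length $h\le1$ over independent memoryless erasure links with fixed delivery rates per unit time. We assume controllability, observability, and mean-square stability conditions, and that some two sensors have a nonzero cross spectrum. Let $r\ge2$ be the least relative degree of such a spectrum, $\eps$ the small admitted excess cost, and $N=\eps^{-1/(2r+1)}$. Up to factors independent of $\eps$ and $h$, the least mean packet length is $h^{-1}\ln^2(1+\sqrt{hN})$ bits without acknowledgments, $h^{-1}\ln(1+hN)$ bits if each sensor learns its own losses, and $\ln N$ bits if it learns the losses on all links. The lower bounds hold for arbitrary nonlinear and randomized sensors and controllers.
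\end{abstract}

\section{Introduction}

When a feedback loop is closed over a shared digital network, some measurements never reach the controller. Sequence-based designs counter this by placing past information in every packet. Ideally, one delivered packet restores everything that its sensor has seen. Since long packets load the network, the basic question is how many bits this takes.

For a single sensor, the local Kalman estimate is as good as the whole history~\cite{GHM}. For several sensors, the correct weight of an old measurement depends on how far the data of the \emph{other} sensors reach at the controller. A sensor does not know this when it forms its packet.

Three lines of work bear on this difficulty. In the first, Gupta, Martins, and Baras~\cite{GMB} characterize stabilizability with two sensors on erasure links and solve the optimal design problem when acknowledgments are available. The second is track-to-track fusion. The Distributed Kalman Filter is exact when all sensors report~\cite{GK}, the Hypothesizing Distributed Kalman Filter (HKF) is exact when its guess about the contributing sensors is right~\cite{RNH}, and augmented-state methods send estimates for several past times~\cite{GCMK}. The third line relates bit rates to control cost~\cite{KH}, recently also for several sensors~\cite{LTK}. Our starting point is the work of Fischer, Reinhardt, and Hanebeck~\cite{FRH}, who seek a compact substitute for the measurement histories of sensors that do not know the control inputs. Their extension of the HKF achieves this when its hypothesis is met. To our knowledge, the number of bits needed under unknown losses has not been determined.

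In this contribution, we determine it up to constant factors for coupled sensors on independent erasure links, jointly in the accuracy $\eps$ and the slot length $h$. The plant is modeled in continuous time so that $h$ can vary. Without acknowledgments and for fixed $h$, the answer is $\ln^2(1/\eps)$. For short slots, where deliveries occur at essentially arbitrary times, it becomes the power law $\eps^{-1/(2r+1)}$. This is $\eps^{-1/5}$ if common process noise directly drives two measured signals. Acknowledging a sensor's own packets does not change the power law, whereas reporting the losses of all links reduces it to $\ln(1/\eps)$.

Our packets combine Alpert's multiwavelet construction~\cite{Alpert} with level-dependent quantization, as used for encoding smooth functions~\cite{CDDD}. Power laws and small-ball counting arguments are familiar from the quantization of Gaussian processes~\cite{LP,DFMS}. The new steps are to identify the process that a sensor is forced to describe, which is indexed by the unknown delivery time of another sensor, and to carry out the count in closed loop. There, separation can fail~\cite{RRJ}, and the controller can signal losses to the sensors through the plant.

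Sec.~\ref{sec:problem} introduces the model, and Sec.~\ref{sec:main} states the result. We construct packets in Sec.~\ref{sec:upper}, show their optimality in Sec.~\ref{sec:lower}, and conclude in Sec.~\ref{sec:end}. Two longer proofs are given in the appendices.

\section{Problem Formulation}\label{sec:problem}

We consider a plant with $M\ge2$ sensors,
\begin{align}
dx_t&=(\mat Ax_t+\mat Bu_t)\,dt+\mat\Xi^{1/2}dw_t\ ,\\
dy^i_t&=\mat C_ix_t\,dt+dv^i_t\ ,\qquad y^i_0=0\ .
\end{align}
Here $x_t\in\mathbb R^n$, the state $x_0$ is centered Gaussian with covariance $\mat P_0>0$, and $w,v^1,\dots,v^M$ are standard Brownian motions. Other nonsingular sensor noise covariances can be absorbed into $\mat C_i$.

The network operates at the \emph{slots} $h,2h,\dots$, where $0<h\le1$. At each slot $\tau$, sensor $i$ emits a finite binary string $W^i_\tau$ of length $|W^i_\tau|$. It is delivered at once with probability $1-e^{-\lambda_ih}$, where $\lambda_i>0$, and is lost otherwise. Losses are independent across slots and links, and $\theta$ denotes the whole loss pattern. All nodes share a random seed $\omega$. The variables $x_0,w,v^1,\dots,v^M,\theta,\omega$ are independent.

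The packet $W^i_\tau$ may be any measurable function of $\omega$, of $y^i$ on $[0,\tau]$, and of the available acknowledgments. We distinguish three cases. The sensor learns the fate of no packets (\emph{none}), of its own earlier packets (\emph{own}), or of the earlier packets of all sensors (\emph{all}). The input $u_t$ may be any measurable function of $t$, $\omega$, and the packets delivered up to $t$, including their origins and time stamps. It is required to be locally square integrable and reaches the plant without loss. A choice of all these functions is called a \emph{design}. Its cost and mean packet length are
\[
J=\limsup_{K\to\infty}\frac1K\,\E\int_0^K\big(x_t\tr\mat Qx_t+u_t\tr\mat Ru_t\big)dt\ ,\qquad
b=\max_i\limsup_{k\to\infty}\frac1k\sum_{l=1}^k\E|W^i_{lh}|\ ,
\]
with $\mat Q,\mat R>0$. Let $J^*$ be the least cost when every packet carries the complete history of its sensor. We seek the infimum of $b$ over all designs with $J\le J^*+\eps$. In the three cases, it is denoted by $b_{\rm none}$, $b_{\rm own}$, and $b_{\rm all}$.

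For $G\subseteq\{1,\dots,M\}$, put $\bar\lambda(G)=\sum_{j\notin G}\lambda_j$ and
\[
\mat E_i=\begin{bmatrix}\mat C_i&\mat 0\end{bmatrix},\qquad
\mat F_j=\begin{bmatrix}\mat 0\\ \mat C_j\tr\end{bmatrix},\qquad
\mat H_G=\begin{bmatrix}\mat A&\mat\Xi\\ \mat 0&-\mat A\tr\end{bmatrix}+\sum_{j\in G}\mat F_j\mat E_j\ .
\]
We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] $(\mat A,\mat B)$ is stabilizable and $(\mat A,\mat\Xi^{1/2})$ is controllable.
\item[(A2)] $(\mat A,\mat L)$ is observable, where $\mat L=-\mat R^{-1}\mat B\tr\mat S$ and $\mat S$ is the stabilizing solution of the control Riccati equation.
\item[(A3)] For every $G$, each eigenvalue $\mu$ of $\mat A$ that is unobservable from the sensors in $G$ satisfies $2\operatorname{Re}\mu<\bar\lambda(G)$.
\item[(A4)] There is a least integer $r\ge1$ such that $\mat\Gamma_{ij}=\mat E_i\mat H_\emptyset^{r-1}\mat F_j$ is nonzero for some $i\ne j$.
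\end{itemize}
Assumption (A2) says that every mode matters for control. Assumption (A3) is the continuous-time counterpart of the stability condition in~\cite{GMB}. It permits unstable plants, and no single sensor needs to detect the state. Finally,
\[
\mat E_i(s\mat I-\mat H_\emptyset)^{-1}\mat F_j=\mat C_i(s\mat I-\mat A)^{-1}\mat\Xi(s\mat I+\mat A\tr)^{-1}\mat C_j\tr
\]
is, up to sign, the cross spectrum of sensors $i$ and $j$. Thus (A4) says that some two sensors are coupled, and $r$ is the least relative degree of a cross spectrum. We always have $r\ge2$, with equality iff $\mat C_i\mat\Xi\mat C_j\tr\ne\mat0$ for some $i\neq j$. We put $\beta=r+\frac12$.

Positive constants $c,C$ may change from line to line. They depend only on the plant, the sensors, the weights, and the rates $\lambda_i$. We write $f\asymp g$ for $cg\le f\le Cg$.

\section{Optimal Control Law and Packet Length}\label{sec:main}

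The following theorem is our main result.

\begin{Theorem}\label{thm:main}
Assume (A1)--(A4). There is $\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and $0<h\le1$, and with $N=\eps^{-1/(2r+1)}$,
\[
b_{\rm none}\asymp\frac1h\ln^2\big(1+\sqrt{hN}\big)\ ,\qquad
b_{\rm own}\asymp\frac1h\ln(1+hN)\ ,\qquad
b_{\rm all}\asymp\ln N\ .
\]
\end{Theorem}

\begin{Remark}
The theorem contains two regimes, with a transition at $hN\approx1$:
\[
\begin{array}{l|ccc}
&b_{\rm none}&b_{\rm own}&b_{\rm all}\\ \hline
h\text{ fixed},\ \eps\to0&\ln^2(1/\eps)&\ln(1/\eps)&\ln(1/\eps)\\
h\le\eps^{1/(2r+1)}&\eps^{-1/(2r+1)}&\eps^{-1/(2r+1)}&\ln(1/\eps)
\end{array}
\]
\end{Remark}

We first express the excess cost as an error with respect to the full-history control law. The \emph{cut time} $\tau_i=\tau_i(t)$ is the last delivery time of sensor $i$ up to $t$, or zero if there is none. Let $\mathcal I_t$ be generated by $\omega$, the losses up to $t$, and the paths $y^i$ on $[0,\tau_i]$. Put
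\[
\hat x_t=\E[x_t\mid\mathcal I_t]\ ,\qquad e_t=\E\big|\mat R^{1/2}(u_t-\mat L\hat x_t)\big|^2\ .
\]

\begin{Lemma}\label{lem:cost}
We have $J^*\le C$, and every design satisfies
\[
\liminf_{K\to\infty}\frac1K\int_0^Ke_t\,dt\ \le\ J-J^*\ \le\ \limsup_{K\to\infty}\frac1K\int_0^Ke_t\,dt\ .
\]
\end{Lemma}

\begin{proof}
Between two slots, the input is determined by $\mathcal I$ at the earlier slot. By induction over the slots, its contribution to the measurements can be subtracted, and $\mathcal I_t$ is the same as for the unforced plant. Hence $x_t-\hat x_t$ does not depend on the design. Given the losses, it is a Kalman--Bucy error, and its second moment is bounded by Lemma~\ref{lem:decay} below.

Completing the square gives
\[
\E\int_0^K(x\tr\mat Qx+u\tr\mat Ru)\,dt+\E x_K\tr\mat Sx_K
=\operatorname{tr}\mat S\mat P_0+K\operatorname{tr}\mat S\mat\Xi+\E\int_0^K|\mat R^{1/2}(u-\mat Lx)|^2dt\ .
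\]
The terminal term is nonnegative. If $J<\infty$, then for large $K$ the interval $[K,K+\sqrt K]$ contains a time at which this term is $O(\sqrt K)$. Therefore,
\[
J=\operatorname{tr}\mat S\mat\Xi+\limsup_{K\to\infty}\frac1K\int_0^K\Big(e_t+\E|\mat R^{1/2}\mat L(x_t-\hat x_t)|^2\Big)dt\ .
\]
This also holds with full histories, where $u=\mat L\hat x$ is admissible and gives $e_t=0$. The claims follow.
\end{proof}

\section{Packet and Estimator Design}\label{sec:upper}

\subsection{Weights of the Central Filter}

Fix $t$ and the cut times. The sensors that are \emph{active} at time $s\le t$ form the set $G(s)=\{j:\tau_j>s\}$. The global measurement model is $\mat Z(s)=\sum_{j\in G(s)}\mat C_j\tr\mat C_j$, and the covariance of the central filter solves
\[
\dot{\mat P}=\mat A\mat P+\mat P\mat A\tr+\mat\Xi-\mat P\mat Z\mat P\ ,\qquad\mat P(0)=\mat P_0\ .
\]
For $\ell\in\mathbb R^n$, let $\dot p=-(\mat A-\mat P\mat Z)\tr p$ with $p(t)=\ell$, and put $m=\mat Pp$. Variation of constants in the filter equation yields
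\begin{equation}\label{eq:weights}
\ell\tr\hat x_t=\sum_{i=1}^M\int_0^{\tau_i}k_i(s)\tr dy^i_s+\int_0^tp(s)\tr\mat Bu_s\,ds\ ,\qquad k_i=\mat C_im\ .
\end{equation}
The weights $k_i$ are piecewise smooth, so the integrals are defined pathwise by integration by parts. As in~\cite{FRH}, the input term can be added afterwards at the controller. Differentiating the stacked vector $\chi=(m,p)$ gives
\begin{equation}\label{eq:ham}
\dot\chi=\mat H_{G(s)}\chi\ ,\qquad k_i=\mat E_i\chi\ .
\end{equation}
The next lemma shows that the cut time of another sensor is first visible in the $r$-th derivative of $k_i$.

\begin{Lemma}\label{lem:smooth}
If $i\in G'\subseteq G$, then
\[
\mat E_i(\mat H_G^\nu-\mat H_{G'}^\nu)=\mat0\quad(0\le\nu<r)\ ,\qquad
\mat E_i(\mat H_G^r-\mat H_{G'}^r)=\sum_{j\in G\setminus G'}\mat\Gamma_{ij}\mat E_j\ .
\]
In particular, $k_i$ is $r-1$ times continuously differentiable on $(0,\tau_i)$.
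\end{Lemma}

\begin{proof}
Let $j\ne i$ and $\alpha\le r-1$. Expanding $\mat E_i\mat H_G^\alpha\mat F_j$ gives products of factors $\mat E_{i'}\mat H_\emptyset^{\alpha'}\mat F_{j'}$ along a chain of indices from $i$ to $j$. Each product has a factor with $i'\ne j'$, which vanishes unless $\alpha'=r-1$. Hence $\mat E_i\mat H_G^\alpha\mat F_j$ is zero for $\alpha<r-1$ and equals $\mat\Gamma_{ij}$ for $\alpha=r-1$. Now use
\[
\mat H_G^\nu-\mat H_{G'}^\nu=\sum_{\alpha=0}^{\nu-1}\ \sum_{j\in G\setminus G'}\mat H_G^\alpha\mat F_j\mat E_j\mat H_{G'}^{\nu-1-\alpha}\ .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:decay}
There is $\kappa>0$ such that $V_t=\|\mat P(t)\|^{1/2}e^{\kappa(t-\min_j\tau_j)}$ satisfies $\E V_t^2\le C$ for all $t$ and $h$. Moreover, for any cut times, $s\le\tau_i$, and $0\le\nu\le r+1$,
\[
|p(s)|+|k_i^{(\nu)}(s)|\le C|\ell|\,V_t\,e^{-\kappa(t-s)}\ ,
\]
where derivatives are taken within the smooth pieces of $[0,\tau_i]$.
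\end{Lemma}

\begin{proof}
See Appendix~\ref{app:decay}.
\end{proof}

\subsection{Packets without Acknowledgments}\label{sec:none}

In this section, $N\ge1$ is a free parameter. We construct designs with excess cost at most $CN^{-2\beta}$. Multiplying $N$ by a constant then gives the upper bounds of Theorem~\ref{thm:main}.

Let $\mathcal U_i$ be the span of the vector polynomials of degree at most $r$ and of all functions $s\mapsto\mat E_ie^{\mat H_Gs}\chi_0$, for arbitrary $G$ and $\chi_0$. Its dimension is at most $C$. By~\eqref{eq:ham}, $k_i$ agrees with a member of $\mathcal U_i$ between any two consecutive cut times.

Divide the time axis into \emph{blocks} of length $2^lh\in(\frac12,1]$, with $l$ an integer. Bisect them repeatedly down to length $h$, and call the blocks and all resulting intervals \emph{cells}. At slot $\tau$, intersect the cells with $[0,\tau]$, keeping their nominal lengths $\Delta$. Number the blocks $a=0,1,\dots$ from the newest to the oldest.

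For a cell $I$, let $\mathcal U_i(I)\subset L^2(I)$ consist of the restrictions of $\mathcal U_i$. If $I$ has halves $I'$ and $I''$, define the orthogonal complement $\mathcal W_i(I)$ by
\[
\mathcal U_i(I')\oplus\mathcal U_i(I'')=\mathcal U_i(I)\oplus\mathcal W_i(I)\ .
\]
Choose orthonormal bases of $\mathcal U_i(I)$ for all blocks and of $\mathcal W_i(I)$ for all bisected cells. Together they span the functions that belong to $\mathcal U_i$ between consecutive slots. This includes every weight $k_i$ with $\tau_i=\tau$.

For a basis function $\varphi$ that belongs to a cell of length $\Delta$ in block $a$, the sensor computes
\begin{equation}\label{eq:round}
z_\varphi=\operatorname{round}\Big(\rho_\varphi\int\varphi\tr dy^i\Big)\ ,\qquad
\rho_\varphi=\max\big\{\Delta N_a,(\Delta N_a)^{r+1}\big\}\ ,\qquad N_a=Ne^{-\gamma a}\ ,
\end{equation}
where $\gamma=\kappa/(4\beta)$. The packet encodes the integers $z_\varphi$. The controller expands each $k_i$ in~\eqref{eq:weights} in the basis of the latest packet of sensor $i$ and replaces $\int\varphi\tr dy^i$ by $z_\varphi/\rho_\varphi$. The result is linear in $\ell$ and defines an estimate $\tilde x_t$. The input is $u_t=\mat L\tilde x_t$. Between slots, this simply means $\dot{\tilde x}=(\mat A+\mat B\mat L)\tilde x$.

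\begin{Lemma}\label{lem:upper}
This design has $J\le J^*+CN^{-2\beta}$ and $b\le Ch^{-1}\ln^2(1+\sqrt{hN})$.
\end{Lemma}

\begin{proof}
The projection of $k_i$ on $\mathcal W_i(I)$ vanishes unless a cut time lies inside $I$. This happens for at most $M$ cells of each length. For these cells, subtract a Taylor polynomial of degree $r-1$. By Lemma~\ref{lem:smooth}, the projection has norm at most $\Delta^\beta\sup_I|k_i^{(r)}|$. The projection on $\mathcal U_i(I)$ for a block has norm at most $\sup_I|k_i|$. Hence Lemma~\ref{lem:decay} gives
\begin{equation}\label{eq:level}
\sum_{\varphi\text{ in block }a,\text{ length }\Delta}|\langle k_i,\varphi\rangle|\le C|\ell|\,V_t\,e^{-\kappa a/2}\Delta^\beta\ .
\end{equation}
With $\xi=\Delta N_a$, we have $\Delta^\beta/\rho_\varphi=N_a^{-\beta}\min\{\xi^{\beta-1},\xi^{-1/2}\}$. The sum of this expression over the dyadic lengths is at most $CN_a^{-\beta}$. Each coefficient is reproduced within $1/(2\rho_\varphi)$, so for every measurement path
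\begin{equation}\label{eq:pathwise}
|\tilde x_t-\hat x_t|\le CV_t\sum_ae^{-\kappa a/2}N_a^{-\beta}\le CV_tN^{-\beta}\ .
\end{equation}
The cost bound follows from Lemmas~\ref{lem:cost} and~\ref{lem:decay}. Furthermore, $\E|\tilde x_t-x_t|^2\le C$ and $\mat A+\mat B\mat L$ is Hurwitz. Thus $\E|x_t|^2\le C$, and consequently $\E(\int\varphi\tr dy^i)^2\le C$.

Encode the integers with the Shannon code for the product of the distributions
\[
q_\varphi(z)=(1+2\rho_\varphi^2)^{-1}(1+\rho_\varphi^{-2})^{-|z|}\ ,\qquad z\in\mathbb Z\ .
\]
Its length is at most $1-\sum_\varphi\log_2q_\varphi(z_\varphi)$. Since $|z_\varphi|\le z_\varphi^2\le4\rho_\varphi^2(\int\varphi\tr dy^i)^2$,
\[
\E[-\ln q_\varphi(z_\varphi)]\le\ln(1+2\rho_\varphi^2)+C\rho_\varphi^2\ln(1+\rho_\varphi^{-2})
\le\begin{cases}C\xi^{3/2},&\xi\le1\ ,\\ C(1+\ln\xi),&\xi>1\ .\end{cases}
\]
A block has at most $C/\Delta$ basis functions of length $\Delta$. Summing over $\Delta\ge h$ gives at most $CN_a$ if $hN_a\le1$, and at most $Ch^{-1}(1+\ln(hN_a))$ otherwise. So the expected number of bits for block $a$ is at most
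\begin{equation}\label{eq:block}
Ch^{-1}\ln(1+hN_a)\ .
\end{equation}
Finally, $\sum_a\ln(1+hNe^{-\gamma a})\le C\ln^2(1+\sqrt{hN})$.
\end{proof}

\subsection{Use of Acknowledgments}

\begin{Lemma}\label{lem:ack}
The cost $J\le J^*+CN^{-2\beta}$ is attainable with $b\le Ch^{-1}\ln(1+hN)$ in the case own, and with $b\le C(1+\ln N)$ in the case all.
\end{Lemma}

\begin{proof}
In the case \emph{own}, use~\eqref{eq:round} with $\gamma=0$. A completed block is omitted once a packet containing it has been acknowledged, and the controller stores it. The bounds~\eqref{eq:pathwise} and~\eqref{eq:block} remain valid. Block $a$ is still being sent with probability at most $Ce^{-\lambda_ia/2}$. This event depends only on losses from the end of the block onward, so it is independent of the block's coefficients. Summing over $a$ proves the first claim.

In the case \emph{all}, finitely many summaries suffice, in the spirit of~\cite{GMB}. We can write $\int_0^\tau k_i\tr dy^i=p(\tau)\tr g$, where $g\in\mathbb R^n$ depends only on $y^i$ and on $\mat Z$ restricted to $[0,\tau)$. This vector corresponds to the local variable of the HKF. As long as $\tau_i=\tau$, every other sensor either retains the cut time it had just before $\tau$ or has a cut time of at least $\tau$. Sensor $i$ can therefore list $2^{M-1}$ hypotheses for $\mat Z$ on $[0,\tau)$, one of which is right. It sends all corresponding vectors $g$, rounded to multiples of $N^{-\beta}$. The bound on $p$ in Lemma~\ref{lem:decay} gives $|\tilde x_t-\hat x_t|\le CV_tN^{-\beta}$. As before, the cost bound and $\E|x_t|^2\le C$ follow.

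Under each hypothesis, the value of $V_\tau$ is at most the actual left limit $V_{\tau-}$, and $\E V_{\tau-}^2\le C$. Lemma~\ref{lem:decay} and the independence of $v^i$ and $\theta$ give $\E[|g|/V_{\tau-}]\le C$. Thus $\E\ln(1+|g|)\le C$. An integer $z$ has a self-delimiting description with $C(1+\ln(1+|z|))$ bits, which proves the second claim.
\end{proof}

\subsection{Application}

For short slots, the sensors can do without a model of the plant or of each other.

\begin{Corollary}
If $hN\le1$, the order $N$ in Theorem~\ref{thm:main} is attained without acknowledgments by sensors whose algorithm depends only on $h$, $N$, $r$, and $\gamma$.
\end{Corollary}

\begin{proof}
In Sec.~\ref{sec:none}, let $\mathcal U_i$ contain only the polynomials of degree at most $r$, and bisect indefinitely. The basis is then complete in $L^2$. A cell without a cut time contributes at most $C\Delta^{\beta+1}\sup_I|k_i^{(r+1)}|$ to~\eqref{eq:level}, and a block has at most $1/\Delta$ such cells. So~\eqref{eq:level} and~\eqref{eq:pathwise} persist. By the Borel--Cantelli lemma, almost surely only finitely many $z_\varphi$ are nonzero, both in the closed loop and under $\prod q_\varphi$. The same code thus applies, and $b\le1+C\sum_aN_a\le CN$.
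\end{proof}

As an example, take a double integrator whose acceleration is the input plus white noise. Two position sensors give $r=4$, so short slots require packets of order $\eps^{-1/9}$ bits unless all losses are reported. One position and one velocity sensor give $r=3$ and $\eps^{-1/7}$. Two sensors on a noisy first-order plant give $\eps^{-1/5}$.

\section{Optimality of the Packet Lengths}\label{sec:lower}

Fix any design with $J\le J^*+\eps$ and $b<\infty$. Let $N=\eps^{-1/(2\beta)}$, and fix $i\ne j$ with $\mat\Gamma_{ij}\ne\mat0$. By Lemma~\ref{lem:cost}, there are arbitrarily large $K$ with
\begin{equation}\label{eq:avg}
\int_0^Ke_t\,dt\le2\eps K\ ,\qquad \E\int_0^K(|x|^2+|u|^2)\,dt\le CK\ ,\qquad h\sum_{\tau\le K}\E|W^i_\tau|\le(b+1)K\ .
\end{equation}

We use two standard facts about the relative entropy $D$. First, data processing gives, for every event $\mathcal E$,
\begin{equation}\label{eq:dp}
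\PP(\mathcal E)\ln\frac1{\QQ(\mathcal E)}\le D(\PP\|\QQ)+\ln2\ .
\end{equation}
Second, if $\QQ$ is the law of a standard Brownian motion and $\PP$ is its law after an adapted drift $f$ has been added, then
\begin{equation}\label{eq:drift}
D(\PP\|\QQ)\le\tfrac12\,\E\int|f_s|^2ds\ ,
\end{equation}
see~\cite{Lehec}. By conditioning, both laws may include the same initial data.

We also need to recover an estimate from the input. Suppose that nothing is delivered in $(\tau,\tau+1]$. On this interval, $u$ is determined by the controller's data at $\tau$, and $\dot{\hat x}=\mat A\hat x+\mat Bu$. Hence $u_t-\mat L\hat x_t$ is a known function minus $\mat Le^{\mat A(t-\tau)}\hat x_\tau$. By (A2), least squares yields a function $\check x$ of the controller's data at $\tau$ with
\begin{equation}\label{eq:ls}
|\check x-\hat x_\tau|^2\le C\int_\tau^{\tau+1}|u_t-\mat L\hat x_t|^2dt\ .
\end{equation}
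Finally, $\mat P(s)\ge c\mat I$ for all cut times, as noted in Appendix~\ref{app:decay}.

\begin{Lemma}\label{lem:log}
In all three cases, $b\ge c\ln N$ if $\eps$ is small enough.
\end{Lemma}

\begin{proof}
Let $\mathcal A_\tau$ be the event that the only delivery in $(\tau-1,\tau+1]$ is that of sensor $i$ at $\tau$. Its probability is at least $ch$, and for given $t$ it holds for at most one $\tau\in[t-1,t]$. Neither $W^i_\tau$ nor the state before $\tau$ depends on deliveries from $\tau$ onward, and silence in $(\tau-1,\tau)$ has probability at least $c$. By~\eqref{eq:avg}, \eqref{eq:ls}, and Markov's inequality, there is thus a slot $\tau\ge1$ such that, conditionally on $\mathcal A_\tau$,
\[
\E|\check x-\hat x_\tau|^2\le C\eps\ ,\qquad\E|W^i_\tau|\le C(b+1)\ ,\qquad\E\int_{\tau-1}^\tau|x|^2dt\le C\ .
\]
Let $\PP$ be the conditional law of $(\omega,\theta,y_{[0,\tau]})$. Obtain $\QQ$ from it by continuing $y$ after $\tau-1$ with independent Brownian increments. Then $D(\PP\|\QQ)\le C$ by~\eqref{eq:drift}.

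Fix $m_*$ with $\mat C_im_*\ne0$, and use~\eqref{eq:weights} with $t=\tau$ and $\ell=\mat P(\tau)^{-1}m_*$. We have $|\chi(\tau)|\le C$, so $k_i$ has $L^2$ norm at least $c$ on $(\tau-1,\tau)$ by~\eqref{eq:ham}. Moreover, $\ell\tr(\hat x_\tau-\check x)$ equals $\int_{\tau-1}^\tau k_i\tr dy^i$ plus a function of $W^i_\tau$, $\omega$, $\theta$, and $y_{[0,\tau-1]}$. Let $\mathcal E$ be the event that this error has magnitude at most $C\sqrt\eps$ and that $|W^i_\tau|\le C(b+1)$. For large $C$, we have $\PP(\mathcal E)\ge\frac12$. Under $\QQ$, the integral is conditionally Gaussian, and a union bound over the strings gives $\QQ(\mathcal E)\le2^{C(b+1)}\sqrt\eps$. Now~\eqref{eq:dp} implies $\ln(1/\eps)\le C(b+1)$.
\end{proof}

The central lemma says that one packet must serve many possible cut times of sensor $j$. In a window of length $T$, cut times at distance $\Delta$ ask for different information, and each of them costs about $\ln(\Delta N)$ bits.

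\begin{Lemma}\label{lem:key}
There is a constant $C_*\ge1$ with the following property. Let $\Delta\le1$ be a positive multiple of $h$, let $T\ge4$, and suppose $\ln(\Delta N)\ge C_*T$. In the case none,
\[
\frac T\Delta\ln(\Delta N)\le C(b+\ln N)\ .
\]
In the case own, the same holds for $T=4$.
\end{Lemma}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemmas~\ref{lem:upper} and~\ref{lem:ack}. Lemma~\ref{lem:log} gives the lower bound for $b_{\rm all}$ and lets us replace $b+\ln N$ by $Cb$ in Lemma~\ref{lem:key}.

If $\ln(hN)\ge4C_*$, take $\Delta=h$. The choice $T=\ln(hN)/C_*$ gives $b_{\rm none}\ge ch^{-1}\ln^2(hN)$, and $T=4$ gives $b_{\rm own}\ge ch^{-1}\ln(hN)$.

Otherwise, take $T=4$ and let $\Delta$ be the least multiple of $h$ with $\ln(\Delta N)\ge4C_*$. Then $\Delta\le2e^{4C_*}/N\le1$ for small $\eps$, and $b\ge cN$ in both cases. This suffices, because both claimed expressions are at most $N$.
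\end{proof}

\section{Conclusion}\label{sec:end}

For coupled sensors on independent erasure links, and under (A1)--(A4), we have determined the order of the mean packet length that replaces complete measurement histories in LQG control. For short slots, it follows a power law whose exponent is set by the relative degree of the cross spectra. Its cause is each sensor's ignorance of the other links. Neither nonlinear processing, nor signaling through the plant, nor acknowledgment of a sensor's own packets removes it.

The leading constants and their best dependence on the number of sensors remain open. Hard limits on the length of each packet, transmission delays, and a lossy actuator link are not covered by our theorem.

\appendix

\section{Proof of Lemma~\ref{lem:decay}}\label{app:decay}

Let $\mat P^{\rm f}$ be the filter covariance when all sensors are always active. By (A1) and the detectability contained in (A3), it converges to a positive definite limit, and the filter matrix converges to a Hurwitz matrix. Hence $c\mat I\le\mat P^{\rm f}\le C\mat I$, and this filter is uniformly exponentially stable. For any cut times, $\mat P\ge\mat P^{\rm f}\ge c\mat I$, with $\mat P=\mat P^{\rm f}$ up to $\tau_{\min}=\min_j\tau_j$.

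\emph{Decay.} Put $U=p\tr\mat Pp$. By~\eqref{eq:ham}, $\dot U=p\tr\mat\Xi p+m\tr\mat Zm\ge0$, so $U(s)\le|\ell|^2\|\mat P(t)\|$. Before $\tau_{\min}$, the function $U$ decays exponentially backward in time. For all sufficiently small $\kappa$, therefore,
\[
U(s)^{1/2}\le C|\ell|\,V_t\,e^{-\kappa(t-s)}\ .
\]
We have $|p|^2\le CU$. If $j$ is active at $s$, then $\mat C_j\mat A^\alpha x_s$ belongs to the part of the state that is observable from sensor $j$. Its filter error covariance is thus bounded, and the Cauchy--Schwarz inequality gives $|\mat C_j\mat A^\alpha\mat Pp|^2\le CU$ for $\alpha\le r+1$. For $i\in G(s)$ and $\nu\le r+1$, the derivative $k_i^{(\nu)}=\mat E_i\mat H_{G(s)}^\nu\chi$ is a linear combination of $p$ and these vectors with bounded coefficients. This proves the pointwise bound.

\emph{Second moment.} Order the sensors by decreasing cut time, breaking ties by index. Going backward from $t$, let $g_1,\dots,g_M$ be the successive gaps down to $\tau_{\min}$. In gap $l$, the active set $G_l$ consists of the first $l-1$ sensors.

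By (A3), the sensors in $G_l$ admit a constant-gain observer whose error transition matrix over a time $s$ has norm at most $Ce^{(\bar\lambda(G_l)/2-2\kappa)s}$. Here $\kappa$ is chosen small enough for all proper subsets, and with $4\kappa<\min_j\lambda_j$. The Kalman filter is at least as good, so $1+\|\mat P\|$ grows across gap $l$ by a factor of at most $Ce^{(\bar\lambda(G_l)-4\kappa)g_l}$. Hence
\[
V_t^2\le C\exp\sum_l\big(\bar\lambda(G_l)-2\kappa\big)g_l\ .
\]
For a given order and given integer parts $d_l=\lfloor g_l\rfloor$, the $l$-th sensor has been silent for at least $d_1+\dots+d_l$ time units. This has joint probability at most $C\exp(-\sum_l\bar\lambda(G_l)d_l)$. Summing over the orders and the $d_l$ gives $\E V_t^2\le C$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

The constants below do not depend on $T$ or $\Delta$, and $C_*$ is chosen last. Put $n_0=\lfloor(T-1)/\Delta\rfloor\ge T/(2\Delta)$. For a slot $\tau$, let
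\[
\mathcal S=\{\tau-h,\tau-2h,\dots,\tau-n_0\Delta\}\subset[\tau-T+1,\tau)\ .
\]
For $\sigma\in\mathcal S$, define a \emph{modified loop}. It has the same noise and seed as the actual loop, and the same losses before $\sigma$. Its only deliveries in $[\sigma,\tau+1]$ are that of sensor $j$ at $\sigma$ and that of sensor $i$ at $\tau$. Its signals carry the superscript $\sigma$. Let
\[
\epsilon_{\sigma,\tau}=\E\int_\sigma^{\tau+1}|u^\sigma_t-\mat L\hat x^\sigma_t|^2dt\ .
\]

\paragraph{Step 1: Choice of the packet.}
The modified loop has the law of the actual loop conditioned on an event of probability at least $h^2e^{-CT}$. For given $t$, at most two such events with $\sigma\le t\le\tau+1$ occur together, since $\sigma$ and $\tau$ are consecutive delivery times and one of them is the last up to $t$. Summing over $\tau\in[T,K-1]$ and $\sigma\in\mathcal S$, we get $h^2\sum\epsilon_{\sigma,\tau}\le e^{CT}\eps K$ from~\eqref{eq:avg}. Since $|\mathcal S|\ge1/h$, Markov's inequality provides a slot $\tau$ with
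\begin{equation}\label{eq:good}
\frac1{|\mathcal S|}\sum_{\sigma\in\mathcal S}\epsilon_{\sigma,\tau}\le e^{CT}\eps\ ,\qquad
\E\int_{\tau-T}^\tau(|x|^2+|u|^2)\,dt\le CT\ ,\qquad\E|W^i_\tau|\le C(b+1)\ .
\end{equation}
We fix this slot. For large $C_*$, the hypothesis implies $e^{CT}\eps\le1$ and $T\le\ln N$.

\paragraph{Step 2: What the controller has to compute.}
The matrix $\mat\Gamma_{ij}$ has the form $\mat X\mat C_j\tr$, so $\mat\Gamma_{ij}\mat C_j\mat X\tr=\mat\Gamma_{ij}\mat\Gamma_{ij}\tr\ne\mat0$. Fix $m_*$ with $\mat\Gamma_{ij}\mat C_jm_*\ne0$. For the modified losses and $t=\tau$, choose $\ell$ in~\eqref{eq:weights} such that $m(\sigma)=m_*$. Then $p(\sigma)=\mat P(\sigma)^{-1}m_*$, and~\eqref{eq:ham} gives
\[
|\chi(\sigma)|\le C\ ,\qquad|\ell|\le|\chi(\tau)|\le e^{CT}\ .
\]
Let $Y_\sigma(\omega,\theta,y)$ be the value of $\ell\tr(\hat x_\tau-\check x)$ that results when an arbitrary path $y$ is fed to the sensors and the controller under the modified losses, with $\hat x_\tau$ given by~\eqref{eq:weights}.

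Let $\mathcal G_\sigma$ be the event that $\theta$ has no delivery in $(\sigma-\Delta,\sigma)$. In the case \emph{own}, require also that it has no delivery of sensor $i$ in $[\tau-4,\tau)$. In both cases, $\mathcal G_\sigma$ has probability at least $2\eta$, where $2\eta=\exp(-5\sum_l\lambda_l)$. On $\mathcal G_\sigma$, sensor $i$ maps a given path to the same packet $W^i_\tau$ under the actual and the modified losses.

On $\mathcal G_\sigma$, the active set is $\{i,j\}$ in $(\sigma-\Delta,\sigma)$ and $\{i\}$ in $(\sigma,\tau)$. Define
\[
\zeta=\int_{\tau-T}^\tau\big(\mat E_ie^{\mat H_{\{i\}}(s-\tau)}\big)\tr dy^i_s\in\mathbb R^{2n}\ ,\qquad
X_\sigma=\int_{\sigma-\Delta}^\sigma\psi_\sigma(s)\tr dy^i_s\ ,
\]
where $\psi_\sigma(s)=\mat E_i\big(e^{\mat H_{\{i,j\}}(s-\sigma)}-e^{\mat H_{\{i\}}(s-\sigma)}\big)\chi(\sigma)$. With $\alpha_\sigma=\chi(\tau)$, we obtain on $\mathcal G_\sigma$
\begin{equation}\label{eq:split}
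Y_\sigma=X_\sigma+\alpha_\sigma\tr\zeta-f_\sigma(W^i_\tau)\ .
\end{equation}
For each fixed string $W$, the term $f_\sigma(W)$ depends only on $\omega$, $\theta$, the paths of the other sensors, and $y^i$ up to $\sigma-\Delta$. Indeed, no packet of sensor $i$ is delivered in $(\sigma-\Delta,\tau)$. By Lemma~\ref{lem:smooth},
\[
\psi_\sigma(s)=\mat\Gamma_{ij}\mat C_jm_*\frac{(s-\sigma)^r}{r!}+O(|s-\sigma|^{r+1})
\]
uniformly, and therefore
\begin{equation}\label{eq:norm}
\|\psi_\sigma\|_{L^2(\sigma-\Delta,\sigma)}\ge c\Delta^\beta\ .
\end{equation}

\paragraph{Step 3: Transfer to the actual loop.}
We show that $Y_\sigma$ is usually small on the actual path $y$ as well. Choose $\mat D$ such that $\mat A+\mat\Xi^{1/2}\mat D$ is Hurwitz. Let $o_t=0$ for $t\le\sigma$, and afterwards
\[
\dot o=(\mat A+\mat\Xi^{1/2}\mat D)o+\mat B(u-u^\sigma)\ .
\]
Drive the modified loop by the noises $dw-\mat Do\,dt$ and $dv^l+\mat C_lo\,dt$. On $[\sigma,\tau)$, its input depends only on data up to $\sigma$, so it is still $u^\sigma$. Its state is then $x-o$, and its measurement path up to $\tau$ is exactly $y$. By~\eqref{eq:drift} and data processing, the relative entropy of $(\omega,\theta,y_{[0,\tau]})$ with respect to $(\omega,\theta,y^\sigma_{[0,\tau]})$ is at most
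\[
C\,\E\int_\sigma^\tau|o|^2dt\le C\,\E\int_\sigma^\tau\big(|u|^2+|u^\sigma|^2\big)dt\ .
\]
On $(\sigma,\tau)$, the estimate obeys $\dot{\hat x}^\sigma=(\mat A+\mat B\mat L)\hat x^\sigma+\mat B(u^\sigma-\mat L\hat x^\sigma)$. Moreover, Jensen's inequality, the plant equation, and~\eqref{eq:good} give
\[
\E|\hat x^\sigma_\sigma|^2\le\E|x_\sigma|^2\le C+C\,\E\int_{\sigma-1}^\sigma(|x|^2+|u|^2)\,dt\le CT\ .
\]
Thus $\E\int_\sigma^\tau|u^\sigma|^2dt\le C(T+\epsilon_{\sigma,\tau})$.

Now draw $\sigma$ uniformly from $\mathcal S$ and include it in both laws. Their relative entropy is at most $CT$. Put $\delta=e^{C_1T}\sqrt\eps$. By~\eqref{eq:ls} and~\eqref{eq:good}, the event $|Y_\sigma|>\delta$ has probability at most $e^{(C-2C_1)T}$ in the modified loop. For a large constant $C_1$, inequality~\eqref{eq:dp} bounds its probability in the actual loop by $\eta$.

Let $\Phi$ be the fraction of slots $\sigma\in\mathcal S$ for which $\mathcal G_\sigma$ holds and $|Y_\sigma|\le\delta$. Under the actual law $\PP$ of $(\omega,\theta,y_{[0,\tau]})$, we have shown $\E\Phi\ge\eta$, and so $\PP(\Phi\ge\eta/2)\ge\eta/2$. By~\eqref{eq:good}, also $\E|\zeta|^2\le e^{CT}$. For large $C$, the event
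\[
\mathcal E=\big\{\Phi\ge\eta/2,\ |W^i_\tau|\le C(b+1),\ |\zeta|\le e^{CT}\big\}
\]
therefore satisfies $\PP(\mathcal E)\ge\eta/4$.

\paragraph{Step 4: Counting.}
Obtain $\QQ$ from $\PP$ by continuing $y$ after $\tau-T$ with independent Brownian increments. By~\eqref{eq:drift} and~\eqref{eq:good}, $D(\PP\|\QQ)\le CT$. Hence~\eqref{eq:dp} gives
\begin{equation}\label{eq:Qlow}
\QQ(\mathcal E)\ge e^{-CT}\ .
\end{equation}
Cover the ball $|\zeta|\le e^{CT}$ by a deterministic net so fine that replacing $\zeta$ by the nearest net point changes every $\alpha_\sigma\tr\zeta$ by at most $\delta$. Since $T\le\ln N$ and $\delta\ge N^{-\beta}$, at most $N^C$ points are needed.

Fix a net point $\zeta'$ and a string $W$. Call $\sigma$ a \emph{hit} if $\mathcal G_\sigma$ holds and
\[
|X_\sigma+\alpha_\sigma\tr\zeta'-f_\sigma(W)|\le2\delta\ .
\]
Under $\QQ$, condition on $\omega$, $\theta$, and the paths of the other sensors. Whether $\sigma$ is a hit is then determined by $y^i$ up to $\sigma$. Given $y^i$ up to $\sigma-\Delta$, only the Gaussian variable $X_\sigma$ is random. By~\eqref{eq:norm}, the conditional probability of a hit is at most
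\[
C\delta\Delta^{-\beta}=Ce^{C_1T}(\Delta N)^{-\beta}\le e^{-\Lambda}\ ,\qquad\Lambda=\ln(\Delta N)\ ,
\]
provided that $C_*$ is large.

The set $\mathcal S$ splits into $\Delta/h$ progressions with spacing $\Delta$ and $n_0$ terms each. If $H$ counts the hits in one progression, successive conditioning gives $\E_\QQ e^{\Lambda H}\le2^{n_0}$. By convexity, the fraction $\Phi'$ of hits in $\mathcal S$ satisfies $\E_\QQ e^{\Lambda n_0\Phi'}\le2^{n_0}$. For large $C_*$, it follows that
\[
\QQ(\Phi'\ge\eta/2)\le e^{-n_0\Lambda\eta/4}\ .
\]
By~\eqref{eq:split}, the event $\mathcal E$ implies $\Phi'\ge\eta/2$ for some net point and some string of length at most $C(b+1)$. Thus
\[
\QQ(\mathcal E)\le N^C\,2^{C(b+1)}\,e^{-n_0\Lambda\eta/4}\ .
\]
Comparison with~\eqref{eq:Qlow} yields $n_0\Lambda\le C(b+\ln N)$. Since $n_0\ge T/(2\Delta)$, the lemma is proved.\hfill$\square$

\end{document}
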